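# The Price of the Ambient Dimension for Diffusion Models with Plain ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azangulov, Rousseau and Deligiannidis showed that a diffusion model can learn an $\alpha$-smooth density on a $\beta$-smooth $d$-dimensional manifold in $\mathbb R^D$ at the minimax rate, with no polynomial dependence on $D$. Their network is assembled around the training points. For an ordinary ReLU network their bound, like later ones, loses a power of $D$.

We determine how much of this loss is real. For $d\ge3$ we find, up to logarithms, the best score matching risk that empirical risk minimization can reach by tuning the width and sparsity of a ReLU denoiser. The minimax rate is attainable uniformly in $D$ if and only if $\beta\ge2(\alpha+1)$, and then a fully connected network attains it. Below this threshold, in high dimension, there is one distribution on which every network size either misses the manifold or overfits the sample. If only the sparsity is constrained and $D\ge n^{1-1/\beta}$, the risk is stuck at $n^{-2/d}$.

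## 1 Introduction

A diffusion model is trained by regression: a network receives a noisy copy of a training point and must return the clean one. Under the manifold hypothesis, one hopes that the sample size needed for this task is governed by the dimension $d$ of the manifold rather than by the number $D$ of coordinates.

The size of the network, however, does depend on $D$, because the network has to store the position of the manifold in $\mathbb R^D$. Nothing forces the training procedure to spend the weights on that purpose. It may use them to record the sample instead. This paper computes the statistical cost of that freedom.

### 1.1 Related Works

For an $\alpha$-smooth density on a manifold of dimension $d\ge3$, the minimax Wasserstein rate is $\varepsilon_*=n^{-(\alpha+1)/(2\alpha+d)}$ [10]. Oko, Akiyama and Suzuki [2] studied denoising score matching over ReLU networks of bounded width and sparsity, with one network for each dyadic block of times. Tang and Yang [3] carried this over to manifolds. Later analyses [4, 5, 6] track the ambient dimension and have polynomial prefactors. For instance, Fu et al. [6] obtain $D^{O(d)}\varepsilon_*$ up to logarithms on $C^\infty$ manifolds. Chakraborty, Berthet and Bartlett [7] need much weaker assumptions and obtain the rate of the empirical measure.

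Our starting point is the work of Azangulov, Rousseau and Deligiannidis [1]. Assuming $\beta\ge\frac d{d-2}(\alpha+1)$, their Theorem 3.3 compares two empirical risk minimizers. The first uses training points and the spans of their neighbours as fixed weights, and its weighted score matching risk is $\varepsilon_*^2$ up to logarithms. The second is an ordinary network, and its bound is $D\varepsilon_*^2$. We know of no lower bound showing that any loss is necessary for an optimally sized ordinary network.

It is known that large networks fit the empirical score. Ye et al. [8] bound the network sizes sufficient for the true and the empirical score, and Buchanan et al. [9] locate the transition between them for Gaussian mixtures. We ask whether any size avoids both underfitting and overfitting. Suboptimality of empirical risk minimization over rich classes goes back to Birgé and Massart [12].

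### 1.2 Our Contribution

We prove that the best risk attainable by choosing the width and the sparsity is, up to logarithms,

$$
n^{-\frac{2(\alpha+1)}{2\alpha+d}}+\min\left\{\Big(\frac{D^{1-2/d}}{n}\Big)^{\frac{2\beta}{2\beta+d-2}},\ n^{-\frac{\beta}{\beta+d-2}}\right\}.
$$

The lower bound applies to every minimizer. It allows the architecture to be chosen after seeing the data, separately on each block of times.

The matching upper bound is also new. It shows that a fully connected network, with no preprocessing and no effective norm constraint, has a rate free of $D$. For $\beta\ge2(\alpha+1)$, and so for $C^\infty$ manifolds, this is the minimax rate, both for the score and in Wasserstein distance.

Section 2 sets up the problem and Section 3 states the main results. Sections 4 and 5 contain the probabilistic and network estimates, Section 6 treats sampling, and Section 7 discusses limitations. Proofs are in the appendices.

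## 2 Preliminaries

### 2.1 Score-Matching Generative Models

We observe $n$ independent samples from $\mu$, with empirical measure $\mu_n$. Put $\ell=\log n$ and

$$c_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad \lambda_t=\sigma_t/c_t .$$

The Ornstein–Uhlenbeck process started at $Y\sim\nu$ has at time $t$ the law $\nu_t$ of $X=c_tY+\sigma_tZ$, where $Z\sim\mathcal N(0,I_D)$. Its score is $(c_te_\nu(t,x)-x)/\sigma_t^2$, where $e_\nu(t,x)=\mathbb E[Y\mid X=x]$ is the *denoiser*. We write $e=e_\mu$ and $e_n=e_{\mu_n}$. An estimate $\hat e$ defines a score $\hat s$ by the same formula.

Let $T_k=2^k\underline T$ for $0\le k\le K$, where $1/n\le\underline T\le1$ and $\overline T=T_K\in[\ell,2\ell]$. On block $[T_k,T_{k+1}]$, let $\pi_k$ be the probability measure with density $c_t^2\sigma_t^{-4}/w_k$. The normalizing constant satisfies

$$
w_k=\tfrac12\big(\lambda_{T_k}^{-2}-\lambda_{T_{k+1}}^{-2}\big)\in\big[\tfrac14\lambda_{T_k}^{-2},\ \tfrac12\lambda_{T_k}^{-2}\big].\tag{2.1}
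$$

Let $P_{k,\nu}$ be the law of $(t,Y,X)$ with $t\sim\pi_k$ and $Y\sim\nu$, and let $\|\cdot\|_{k,\nu}$ be its $L^2$ norm. The empirical denoising score matching loss of a denoiser $f$ on block $k$, divided by $w_k$, is

$$
\mathbb E_{P_{k,\mu_n}}\|f(t,X)-Y\|^2=\|f-e_n\|_{k,\mu_n}^2+\text{const}.\tag{2.2}
$$

Set $h_k=\min(1,\sqrt{T_k})$, $r_k=h_k\ell^2$ and $[f]_k^2=\mathbb E_{P_{k,\mu}}\min(\|f\|^2,r_k^2)$. We use two risks:

$$
\mathcal R(\hat e)=\sum_{k<K}[\hat e-e]_k^2\ \le\ \mathcal L(\hat e)=\sum_{k<K}\|\hat e-e\|_{k,\mu}^2 .
$$

The loss $\int\sigma_t^2\,\mathbb E\|\hat s-s\|^2dt$ of [1] is comparable to $\sum_kc_{T_k}^2\|\hat e-e\|_{k,\mu}^2$. It is therefore $O(\mathcal L)$, and the two are comparable on blocks with $T_k\le1$. Our lower bounds hold for the smaller risk $\mathcal R$. A clipping step, described in Section 6, turns upper bounds on $\mathcal R$ into upper bounds on $\mathcal L$ and on $W_1$.

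### 2.2 Manifold Hypothesis

Fix integers $d\ge3$, $\alpha\ge1$ and $\beta\ge\alpha+1$, a number $A\ge2$, and a sufficiently large constant $C_0$. We assume $d+1\le D\le n^A$, which is the regime of [1].

**Definition 1.** The class $\mathcal P$ consists of the measures $\mu$ with the following properties.

- The support $M$ is a compact $d$-dimensional manifold without boundary in the unit ball of $\mathbb R^D$, with reach at least $1/C_0$.
- For $y\in M$, the local inverse $\Phi_y$ of the projection onto $T_yM$ has $C^\beta$ norm at most $C_0$ on the ball of radius $1/(8C_0)$.
- The density $p$ takes values in $[1/C_0,C_0]$, and $\|p\circ\Phi_y\|_{C^\alpha}\le C_0$.

Up to the naming of constants, this is the model of [1]. We use three consequences, with constants independent of $D$.

**(G1)** We have $\mu(B(y,\rho))\asymp\rho^d$ for $y\in M$ and $\rho\le1$.

**(G2)** There are a cube $Q\subset\mathbb R^d$ of side $\asymp1$ and $O(1)$ charts $\Phi_a:Q\to M$, bounded in $C^\beta$, whose images cover $M$. They satisfy $\Gamma_a^\top(\Phi_a(z)-\Phi_a(0))=z$ for linear isometries $\Gamma_a$, and

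$$\mu=\sum_a(\Phi_a)_\#(p_a\,dz),\qquad p_a\ge0,\qquad\|p_a\|_{C^\alpha}\lesssim1,\qquad(\Phi_a)_\#dz\lesssim\mu .$$

To see this, take the maps $\Phi_y$ at the points of a fixed-scale net and a smooth partition of unity. The Jacobians are bounded in $C^{\beta-1}\subset C^\alpha$.

**(G3)** With probability at least $1-e^{-\ell^2/4}$,

$$|\langle Z,y-y'\rangle|\le\ell\,(\|y-y'\|+1/n)\qquad\text{for all }y,y'\in M.$$

This is [1, Proposition 4.1] with mesh $n^{-2}$.

### 2.3 Notation

Constants depend only on $d,\alpha,\beta,A,C_0$, and $n$ is large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\tilde O(b)$ for $a\le C\ell^Cb$. A quantity is *negligible* if it is $O(n^{-j})$ for every fixed $j$. We write $\nu F=\int F\,d\nu$, and we drop the index $k$ when the block is fixed.

Fix any $L$ and $B$ with $\ell^2\le L\le\ell^A$ and $\ell^2\le\log B\le\ell^A$. Polylogarithmic $L$ and $\log B$ are the usual choice [1, 2, 3]. Let $\Pi$ be the projection onto the unit ball.

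**Definition 2.** The class $\mathcal F(W,S)$ consists of the maps $\Pi\circ\phi$, where $\phi:\mathbb R^{1+D}\to\mathbb R^D$ is a ReLU network with between $1$ and $L$ hidden layers, each of width at most $W$, and with at most $S$ nonzero parameters, each bounded by $B$. One of $W,S$ may be infinite.

A *plain estimator* chooses, on each block, a pair $(W,S)$ and a minimizer of (2.2) over $\mathcal F(W,S)$. These choices may depend on the data in any measurable way. The estimator is *sparse* if always $W=\infty$, and *fully connected* if always $S=\infty$.

## 3 Empirical Risk Minimization in High Dimension

Recall that $\varepsilon_*^2=n^{-2(\alpha+1)/(2\alpha+d)}$, and define

$$
\varepsilon_{\rm sp}^2=\max\Big\{\varepsilon_*^2,\ \min\Big[\Big(\frac{D^{1-2/d}}n\Big)^{\frac{2\beta}{2\beta+d-2}},\ n^{-\frac2d}\Big]\Big\},\qquad
\varepsilon_{\rm fc}^2=\max\Big\{\varepsilon_*^2,\ n^{-\frac\beta{\beta+d-2}}\Big\}.
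$$

**Theorem 3.1.** *There are constants $\gamma$ and $C'$ such that the following holds. Let $\varepsilon=\min(\varepsilon_{\rm sp},\varepsilon_{\rm fc})$ and $1/n\le\underline T\le\varepsilon^2\ell^{-\gamma}$.*

1. *Every plain estimator satisfies $\sup_{\mu\in\mathcal P}\mathbb E\,\mathcal R(\hat e)\gtrapprox\varepsilon^2$.*
2. *If $\varepsilon\ge\ell^{C'}\varepsilon_*$, there is a single $\mu\in\mathcal P$ under which, with probability $1-o(1)$, all plain estimators simultaneously satisfy $\mathcal R(\hat e)\gtrapprox\varepsilon^2$. Blocks with $T_k\le1$ already account for this error.*

*For sparse estimators, both statements hold with $\varepsilon=\varepsilon_{\rm sp}$.*

**Theorem 3.2.** *Let $\varepsilon$ be $\varepsilon_{\rm sp}$ or $\varepsilon_{\rm fc}$, and let $\underline T=\varepsilon^2\ell^{-\gamma}$. There is a deterministic architecture, sparse in the first case and fully connected in the second, such that any choice of minimizers satisfies*

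$$\sup_{\mu\in\mathcal P}\mathbb E\,\mathcal R(\hat e)\lessapprox\varepsilon^2 .$$

*The clipped denoiser $\bar e$ and the generated law $\hat\mu$ of Section 6 satisfy $\mathbb E\,\mathcal L(\bar e)\lessapprox\varepsilon^2$ and $\mathbb E\,W_1(\hat\mu,\mu)\lessapprox\varepsilon$.*

Comparing exponents gives the following.

**Corollary 3.3.** *Let $D_*=n^{\frac{d(\beta-\alpha-1)}{\beta(2\alpha+d)}}$. Plain estimators can attain the risk $\tilde O(\varepsilon_*^2)$ if and only if $\beta\ge2(\alpha+1)$ or $D\lessapprox D_*$. Sparse estimators can attain it if and only if $D\lessapprox D_*$.*

For example, let $d=10$, $\alpha=1$, $\beta=3$ and $D\ge n^{2/3}$. The architecture of [1] has risk $n^{-1/3}$, up to logarithms. The best plain estimator has risk $n^{-3/11}$, and the best sparse one has risk $n^{-1/5}$.

*Remark.* In [2, 3] and in the ambient class of [1], the network outputs the score. The lower bound for sparse estimators also holds in that parametrization, that is, for the denoisers $\Pi\big((x+\sigma_t^2\phi)/c_t\big)$. See Appendix D.3.

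### 3.1 Construction of the hard distribution

Let $U$ be uniform on the sphere $\mathbb S$ of radius $1/2$ in $\mathbb R^{d+1}$. Fix a smooth function $\psi:\mathbb R^{d+1}\to[0,1]$ that is supported in the unit ball and equals $1$ on $B(0,1/2)$. Choose $3b$-separated points $u_1,\dots,u_m\in\mathbb S$, with $b\asymp m^{-1/d}$. For $\kappa\le D-d-1$ and $\theta=(\theta_1,\dots,\theta_m)\in(\{\pm1\}^\kappa)^m$, put

$$
g_\theta(u)=\frac{\delta}{\sqrt\kappa}\sum_{j=1}^m\psi\Big(\frac{u-u_j}b\Big)\theta_j,\qquad\delta=c_0m^{-\beta/d}.
$$

Let $\mu_\theta$ be the law of $(U,g_\theta(U),0)\in\mathbb R^D$. Perturbing a sphere by bumps is standard in manifold estimation [11]. Here each bump has its own direction in $\mathbb R^\kappa$.

All derivatives of $g_\theta$ of order at most $\beta$ have operator norm $O(c_0)$, whatever $\kappa$ is. For small $c_0$, Federer's criterion [20, Theorem 4.18] therefore bounds the reach from below, and the inverse function theorem in $\mathbb R^d$ bounds the charts. The density is a constant divided by a Jacobian that is close to $1$ and bounded in $C^{\beta-1}$. Hence $\mu_\theta\in\mathcal P$.

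**Proposition 3.4.** *There is a constant $C_*$ with the following property. Suppose that $\underline T\le n^{-2/d}$ and that some $N$ satisfies*

$$
\ell^{C_*}m\le N\le\ell^{-C_*}\min(n,m\kappa),\qquad n^{-2}\le m^{-2\beta/d}\le\ell^{-C_*}N^{1-2/d}/n.\tag{3.1}
$$

*Then there is a $\theta$ such that, under $\mu_\theta$ and with probability $1-o(1)$, all sparse estimators have $\mathcal R\gtrsim\delta^2$. If $\kappa\le m$, the same is true for all plain estimators.*

### 3.2 Proof sketch

To reproduce the bumps, a network must store $m\kappa$ signs. Any class able to do so also contains a network that ignores the bumps and stores the sample at resolution $N^{-1/d}$, with $N$ almost $m\kappa$. At noise level $N^{-1/d}$, this second network is within $O(\delta)$ of $e_n$. By (2.2), so is every minimizer. But the squared distance from $e_n$ to $e$ is about $N^{1-2/d}/n$.

The risk is thus governed by the balance

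$$m^{-2\beta/d}\approx(m\kappa)^{1-2/d}/n .$$

Taking $\kappa\approx D$ gives the term that depends on $D$. A width bound keeps the hidden layers from using the weights that the outer layers need. This caps the useful value of $\kappa$ at $m$ and gives the term $n^{-\beta/(\beta+d-2)}$.

## 4 High Probability Bounds on the Denoiser

The results of this section are proved in Appendix A. The first is de Bruijn's identity. Its Wasserstein consequence is, up to the constant, [1, Proposition 5.6].

**Lemma 4.1.** *For compactly supported probability measures $\nu$ and $\nu'$,*

$$
w_k\|e_\nu-e_{\nu'}\|_{k,\nu}^2=\mathrm{KL}(\nu_{T_k}\|\nu'_{T_k})-\mathrm{KL}(\nu_{T_{k+1}}\|\nu'_{T_{k+1}}).
$$

*Consequently, $\|e_\nu-e_{\nu'}\|_{k,\nu}^2\le\min\{2W_2^2(\nu,\nu'),\ 4\lambda_{T_k}^2\mathrm{KL}(\nu\|\nu')\}$.*

The next lemma adapts [1, Theorem 4.4] and adds a bound on the posterior density that is sharp up to logarithms. Let $\omega=\omega_{t,x}$ be the density, with respect to $\mu$, of the law of $Y\sim\mu$ given $(t,X)=(t,x)$.

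**Lemma 4.2.** *Let $\nu$ be any probability measure on $M$. Outside an event of negligible $P_\nu$-probability, the posterior gives mass at most $e^{-\ell^3}$ to the complement of $B(Y,r/2)$, and $\|e_\nu-Y\|\le r$. If $\nu=\mu$, then also*

$$
\sup_M\omega\lesssim\ell^{2d}h^{-d},\qquad\omega(y)\le e^{-\ell^3}\ \text{ whenever }\|y-e(t,X)\|>2r.\tag{4.1}
$$

Above the spacing of the sample, the empirical denoiser behaves like a kernel estimator. Compare [13] for the Euclidean case.

**Lemma 4.3.** *Suppose $nh^d\ge\ell^{2d+2}$. There is a random variable $\zeta\ge0$ with negligible mean such that:*

1. $\mathbb E\|e_n-e\|_\mu^2+\mathbb E\|e_n-e\|_{\mu_n}^2\lessapprox h^{2-d}/n$;
2. $\|f\|_\mu^2\le2\|f\|_{\mu_n}^2+4\zeta$ *for all functions $f(t,x)$ bounded by $2$;*
3. $\|e_n-e\|_\mu^2\le9[e_n-e]^2+4\zeta$.

## 5 Approximation and Complexity of Plain Networks

The following proposition, proved in Appendix B, separates two costs. Each of $m$ patches of the manifold costs about $D$ weights. Each of $N$ cells of the measure costs only $\tilde O(1)$ weights.

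**Proposition 5.1.** *Let $1\le m\le N\le n$ and $m^{-\beta/d}\le h$. Assume one of the following:*

- *(a) $h\ge N^{-1/d}$ and $\nu$ is any probability measure on $M$;*
- *(b) $h<N^{-1/d}$ and $\nu=\mu$.*

*Then there are a linear subspace $V$ of dimension $O(m)$ and a map $f^*\in\mathcal F(W,S)$, with $W\lessapprox m+\sqrt N$ and $S\lessapprox Dm+N$, such that:*

1. $\|f^*-e_\nu\|_\nu\lesssim m^{-\beta/d}+n^{-2}$, *with an additional term $N^{-(\alpha+1)/d}$ in case (b);*
2. $P_\nu(\|f^*-Y\|>r)\lesssim n^{-4}$;
3. $f^*(t,x)=f^*(t,\mathrm{pr}_Vx)\in V$, *and* $\mathrm{dist}(y,V)\le m^{-\beta/d}$ *for all $y\in M$.*

A network of width $W$ has about $DW$ weights in its outer layers. Modulo rotations, far fewer matter. For an orthogonal matrix $R$, write $f^R(t,x)=R^\top f(t,Rx)$.

**Lemma 5.2.** *Let $V$ be a linear subspace, and suppose that $H=\min\{S,\ W(W+\dim V)\}\le n^{A+1}$. There is a set $\mathcal N$ of maps into the unit ball, with $\log|\mathcal N|\lessapprox H$, that has the following property. For every $f\in\mathcal F(W,S)$ there are an orthogonal $R$ fixing $V$ pointwise and an $f'\in\mathcal N$ with*

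$$\|f^R(t,x)-f'(t,x)\|\le n^{-2}\qquad\text{for }0\le t\le\overline T,\ \|x\|\le nD .$$

The noise is rotation invariant, and it hides the small part of the data that lies outside $V$. This leads to an oracle inequality with no factor of $D$.

**Proposition 5.3.** *Take $V$ and $f^*$ from Proposition 5.1 with $\nu=\mu$. Suppose that $f^*\in\mathcal F(W,S)$ and $H\le n$. Then any minimizer $\hat e$ of (2.2) over $\mathcal F(W,S)$ satisfies*

$$
\mathbb E[\hat e-e]^2\lessapprox\|f^*-e\|_\mu^2+m^{-2\beta/d}+\frac{h^2H}n+n^{-2}.
$$

The last two results and Theorem 3.2 are proved in Appendix C.

## 6 Wasserstein Convergence

We use a continuous-time variant of the self-consistent sampler of [1, Section 6]. Let $\hat e$ take values in the unit ball. Given a path $(x_t)_{\underline T\le t\le\overline T}$, set $a_K=0$. For $k=K-1,\dots,0$ and $t\in[T_k,T_{k+1})$, define

$$
\tilde e_t=\text{the projection of }\hat e(t,x_t)\text{ onto }B(a_{k+1},3r_k),\qquad a_k=\int\tilde e_t\,\pi_k(dt).
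$$

To sample, start from $\mathcal N(0,\sigma_{\overline T}^2I_D)$, run the reverse diffusion with the score $(c_t\tilde e_t-x_t)/\sigma_t^2$, and return $a_0$. Call the law of the output $\hat\mu$.

Also let $\bar e(t,x)$ be the mean of $\tilde e_t$ when the path is the forward process started from $x$ at time $t$. Neither construction uses $\mu$.

**Proposition 6.1.** *For every such $\hat e$,*

$$\mathcal L(\bar e)\lessapprox\mathcal R(\hat e)+n^{-2},\qquad W_1(\hat\mu,\mu)\lessapprox\sqrt{\mathcal R(\hat e)}+\sqrt{\underline T}.$$

The proof, in Appendix E, follows the scale-by-scale argument of [1, 2]. It does not need the tail assumption made in [1].

## 7 Conclusion and Future Work

When $\beta<2(\alpha+1)$, the dimension-free score rate of [1] cannot be recovered by tuning the size of an ordinary network. Some further structure is necessary. When $\beta\ge2(\alpha+1)$, a width bound is enough.

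The lower bound has three limitations. It concerns the score matching risk, and we do not prove a matching lower bound in $W_1$. It concerns exact minimizers, so it says nothing about early-stopped gradient descent or tight norm constraints. Finally, it uses a common width bound for all hidden layers, and a layer-by-layer design could do better. We have not optimized the logarithmic factors or discretized the sampler.

## Appendix A. Concentration of the Denoiser

**Proof of Lemma 4.1.** Along the Ornstein–Uhlenbeck flow,

$$\frac d{dt}\mathrm{KL}(\nu_t\|\nu'_t)=-\int\|\nabla\log\nu_t-\nabla\log\nu'_t\|^2\,d\nu_t .$$

The difference of the scores is $c_t\sigma_t^{-2}(e_\nu-e_{\nu'})$, so integration gives the identity. Joint convexity gives $\mathrm{KL}(\nu_t\|\nu'_t)\le W_2^2(\nu,\nu')/(2\lambda_t^2)$, and data processing gives $\mathrm{KL}(\nu_t\|\nu_t')\le\mathrm{KL}(\nu\|\nu')$. Now use (2.1). ∎

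**Proof of Lemma 4.2.** On the block we have $\lambda_t\ge h\ge n^{-1/2}$, and $\lambda_t\lesssim h$ if $h<1$. The posterior is proportional to $e^\Lambda\nu$, where

$$\Lambda(y)=\frac{\langle Z,y-Y\rangle}{\lambda_t}-\frac{\|y-Y\|^2}{2\lambda_t^2}.$$

Call $y\in B(0,2)$ *regular* if $|\langle Z,y-Y\rangle|\le\ell(\|y-Y\|+1/n)$. With $u=\|y-Y\|/\lambda_t$, a regular point has $|\Lambda(y)+u^2/2|\le\ell u+1$. Hence $\Lambda(y)\le\ell^2$, and

$$
\begin{aligned}
\Lambda(y)&\ge-C\ell&&\text{if }\|y-Y\|\le2h,\\
|\Lambda(y)|&\le\ell^4&&\text{if }\|y-Y\|\le r,\\
\Lambda(y)&\le-c\ell^4&&\text{if }\|y-Y\|\ge r/2.
\end{aligned}\tag{A.1}
$$

The last case can only occur when $h<1$.

Outside a negligible event, (G3) holds, so all of $M$ is regular. Covering $M$ by $O(h^{-d})$ sets of diameter at most $h$ shows that the event $\nu(B(Y,h))<e^{-\ell^2}$ is also negligible. Off both events, $\int e^\Lambda d\nu\ge e^{-2\ell^2}$. The posterior density outside $B(Y,r/2)$ is then at most $e^{-\ell^3}$.

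This proves everything except the first bound in (4.1). For that bound, let $y\in M\cap B(Y,r/2)$. If $y'\in M$ and $\|y'-y\|\le h\ell^{-2}$, then (G3) gives $|\Lambda(y')-\Lambda(y)|\le2$. By (G1), $\int e^\Lambda d\mu\gtrsim e^{\Lambda(y)}(h\ell^{-2})^d$. ∎

**Proof of Lemma 4.3.** The law of $(t,X)$ under $P_{\mu_n}$ has density $\mu_n\omega$ with respect to its law under $P_\mu$. Moreover,

$$e_n-e=\frac{\Xi}{\mu_n\omega},\qquad\Xi=\int\omega(y)(y-e)\,\mu_n(dy).$$

Fix $(t,x)$ satisfying (4.1). Since $\mu\omega=1$, Chernoff's bound gives $\mathbb P(\mu_n\omega<1/2)\le e^{-c\ell^2}$. The vector $\Xi$ is centred, so

$$\mathbb E\|\Xi\|^2\le\frac{4r^2\sup\omega+4e^{-\ell^3}}n\lessapprox\frac{h^{2-d}}n .$$

Let $\mathcal B$ be the set of $(t,x)$ at which (4.1) fails or $\mu_n\omega<1/2$, and put $\zeta=P_\mu(\mathcal B)$. Its mean is negligible. So is the mean of $P_{\mu_n}(\mathcal B)$, which is at most $P_{\mu_n}(\text{(4.1) fails})+\zeta$.

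Off $\mathcal B$ we have $\mu_n\omega\ge1/2$, which yields parts 1 and 2. Off $\mathcal B$ we also have $\|e_n-e\|\le2r+4e^{-\ell^3}\le3r$, which yields part 3. ∎

## Appendix B. Approximation by Neural Networks

### B.1 Auxiliary constructions

**Circuits.** On bits, $1-\mathrm{ReLU}(a+b-1)$ is a NAND gate. A Boolean circuit with $G$ gates and inputs and depth at most $\ell^2$ is therefore a network with width and sparsity $\tilde O(G)$. On fixed-point numbers with $\tilde O(1)$ bits, comparison and the four arithmetic operations have circuits of size $\tilde O(1)$ and depth $(\log\ell)^{O(1)}$ [17, Chapter 3]. Through its Taylor series, so does the exponential of an argument of size $\tilde O(1)$.

**Tables** (compare [16]). A table of $N$ bits can be read in constant depth, with width $O(\sqrt N)$ and $O(N)$ weights. Arrange it as a matrix $\mathsf T$ with $O(\sqrt N)$ rows and columns. Convert the two halves of the address to indicator vectors $\mathbf a$ and $\mathbf b$, using neurons of the form $\mathrm{ReLU}(1-\text{Hamming distance})$. The required entry is $\sum_j\mathrm{ReLU}((\mathsf T\mathbf a)_j+\mathbf b_j-1)$.

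**Digitization** (compare [15]). Let $\xi$ be a random variable in $[0,1/2]$, and let $J=O(\ell)$. The first $J$ binary digits of $\xi+u$ are obtained by iterating $z\mapsto2z-\mathbf 1\{z\ge1/2\}$. Replace the indicator by a ramp of width $\eta$. The digits remain exact unless $\xi+u$ is within $\eta$ of $2^{-J}\mathbb Z$. Averaging over $u\in[0,2^{-J}]$ gives a shift for which this has probability at most $2^{J+1}\eta$.

After rescaling, any random input bounded by $n$ can thus be digitized with error and failure probability $n^{-C}$. This takes depth $O(\ell)$ and $\tilde O(1)$ weights of size $n^{O(1)}$.

### B.2 Proof of Proposition 5.1

Subdivide $Q$ dyadically into *patches* of side $\asymp m^{-1/d}$, and these into *cells* of side $\asymp\min(h,m^{-1/d})$. In case (a) there are $O(N)$ cells. In case (b) we also use an intermediate subdivision into $O(N)$ *boxes* of side $\asymp N^{-1/d}$.

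**Step 1: the density.** In case (b), replace $p_a$ on each box by its Taylor polynomial of degree $\alpha-1$ plus $CN^{-\alpha/d}$. The result $\tilde p_a$ satisfies $0\le\tilde p_a-p_a\lesssim N^{-\alpha/d}$.

Let $\tilde\mu$ be the corresponding normalized measure on $M$. By (G2), $d\tilde\mu/d\mu=1+O(N^{-\alpha/d})$ and $\mu\lesssim\tilde\mu$. Hence $\mathrm{KL}(\mu\|\tilde\mu)\lesssim N^{-2\alpha/d}$, and Lemma 4.1 gives

$$\|e-e_{\tilde\mu}\|_\mu\lesssim hN^{-\alpha/d}\le N^{-(\alpha+1)/d}.$$

Since $\mu\lesssim\tilde\mu$, it suffices to continue with $\nu=\tilde\mu$. In both cases we may write $\nu=\sum_a(\Phi_a)_\#\nu^a$, with measures $\nu^a$ on $Q$.

**Step 2: the manifold.** On each patch, replace $\Phi_a$ by its Taylor polynomial $\Phi_a^*$ of degree $\beta-1$. We choose the patches small enough that $\|\Phi_a^*-\Phi_a\|\le m^{-\beta/d}\le h$. Let $V$ be the span of the $O(m)$ Taylor coefficients and the columns of the $\Gamma_a$. For $\nu^*=\sum_a(\Phi_a^*)_\#\nu^a$, Lemma 4.1 gives

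$$\|e_\nu-e_{\nu^*}\|_\nu\lesssim m^{-\beta/d}.\tag{B.1}$$

Given $Y$, the vectors $\Phi_a^*(z)-Y$ from one patch lie in a subspace of bounded dimension. By a union bound, outside a negligible event the projection of $Z$ on each such subspace has norm at most $\ell$. Then all points $\Phi^*_a(z)$ are regular. We may also assume that $\|\Gamma_a^\top Z\|\le\ell$ for all $a$, and that

$$\nu^*(B(Y,2h))\ge\nu(B(Y,h))\ge e^{-\ell^2}.$$

By (A.1), $\int e^\Lambda d\nu^*\ge e^{-2\ell^2}$ and $\|e_{\nu^*}-Y\|\le2r/3$.

**Step 3: quadrature.** This step is moment matching, as in [14]. Let $q=\lceil\ell^5\rceil$. On each cell, replace $\nu^a$ by a positive measure with $\tilde O(1)$ atoms that has the same moments up to degree $3\beta q$. In case (a), such a measure exists by Tchakaloff's theorem [18], which needs at most one atom per monomial. In case (b), use a tensor Gauss–Legendre rule with its weights multiplied by the normalized $\tilde p_a$.

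Map the atoms by $\Phi_a^*$, obtaining points $y_i$ with masses $\varpi_i$. Call a cell *near* if its image meets $B(Y,r/2)$. For any set of cells that contains all near cells, let

$$F=\frac{\sum_i\varpi_iy_ie^{\Lambda(y_i)}}{\sum_i\varpi_ie^{\Lambda(y_i)}},$$

where the sums run over the atoms of those cells. We claim that $\|F-e_{\nu^*}\|\le e^{-\ell^3}$.

On a near cell, $\Lambda\circ\Phi_a^*$ is a polynomial of degree at most $2\beta$, and it is bounded by $\ell^4$. Replacing the exponential by its Taylor polynomial of degree $q$ causes an error of at most $e^{-\ell^5}$, and the quadrature is exact for the resulting integrands. By (A.1), all other cells together contribute $O(e^{-c\ell^4})$, both before and after quadrature. The denominator for $\nu^*$ is at least $e^{-2\ell^2}$, so the claim follows.

There are $n^{O(1)}$ atoms and $\Lambda\le\ell^2$. The claim therefore survives rounding each mass, with error $O(e^{-\ell^5})$, to a number that is at least $e^{-\ell^5}$.

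**Step 4: the network.** Up to a term independent of $y$,

$$\Lambda(y)=\lambda_t^{-2}\big(\langle y,x\rangle/c_t-\|y\|^2/2\big).$$

Each $y_i$ is a combination of the $O(1)$ Taylor coefficients of its patch. Its *record* consists of that combination, $\|y_i\|^2$ and $\varpi_i$.

The first layer computes $t$ and the $O(m)$ products of $x$ with the vectors spanning $V$. These are bounded by $n$ outside a negligible event. We digitize them and select cells as follows.

- If $h\ge m^{-1/d}$, use all $O(m)$ cells. Their records are constants of the circuit.
- If $h<m^{-1/d}$, compute $z_a=\Gamma_a^\top(x/c_t-\Phi_a(0))$ for each chart. By (G2), a near cell of chart $a$ is within $r/2+h+\lambda_t\ell\le r$ of $z_a$. Use the cells in a cubic window of side $4r$ around the computed $z_a$. There are $\tilde O(1)$ of them.

In the second situation, case (a) reads the records from tables indexed by cells. Case (b) computes them from tables indexed by boxes, which hold the coefficients of $\tilde p_a$ and the Gram matrix of the Taylor coefficients. Either way we read $\tilde O(1)$ tables of size $O(N)$. Routing the inputs and outputs of a selected patch takes $\tilde O(m)$ gates.

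The circuit then computes the coefficients of $F$ with respect to the Taylor coefficients. It subtracts the largest exponent, drops exponents below $-\ell^6$, and works with $O(\ell^6)$ bits. This precision suffices because the denominator is then at least $e^{-\ell^5}$. Maxima and sums are taken along binary trees, so the total depth is $\ell(\log\ell)^{O(1)}\le L$. A last linear layer outputs the combination, which lies in $V$.

The exponents are $n^{O(1)}$-Lipschitz in the digitized inputs. For fine enough digitization, the output is thus within $n^{-2}$ of $F$ with probability $1-O(n^{-4})$. The outer layers use $\tilde O(Dm)$ weights. The rest uses $\tilde O(m+N)$ weights and width $\tilde O(m+\sqrt N)$.

Applying $\Pi$ keeps the output in $V$, bounds it on the failure event, and does not increase its distance to $e_\nu$ or to $Y$. Together with (B.1), this proves the proposition. ∎

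## Appendix C. Generalization Error and Proof of Theorem 3.2

**Proof of Lemma 5.2.** Suppose first that $H=S$, and take $R=I$. We use the standard count [19, Lemma 5]. After unused neurons are deleted, there are $e^{\tilde O(H)}$ patterns of nonzero parameters. Changing each parameter by $\eta$ changes the output on the given domain by at most $\eta(nDHB)^{O(L)}$. Rounding the parameters gives $\mathcal N$.

Now suppose that $H=W(W+\dim V)$. Consider the $x$-parts of the rows of the first matrix, the columns of the last matrix, and the last bias. Their projections on $V^\perp$ span a space $U_f$ of dimension at most $2W+1$.

Fix a subspace $U_0\subset V^\perp$ of dimension $\min(2W+1,\dim V^\perp)$. Choose $R$ fixing $V$ pointwise, with $R^\top U_f\subset U_0$. Then $f^R$ reads only the component of $x$ in $V\oplus U_0$ and takes its values in that space. In an orthonormal basis of $V\oplus U_0$, it has $O(LH)$ parameters, each bounded by $B\sqrt D$. The same count applies. ∎

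**Proof of Proposition 5.3.** Put $\Delta=\|f^*-e\|_\mu$ and $\eta=m^{-\beta/d}\le h$. Let $\Pi_r$ be the projection onto $B(0,r)$, and define

$$u_f=\Pi_r(f-f^*),\qquad g_f(t,x,y)=\|u_f\|^2-2\langle u_f,\Pi_r(y-f^*)\rangle .$$

Then $|g_f|\le3r\|u_f\|$. Let $G_f(y)$ and $v_f(y)$ be the means of $g_f$ and $\|u_f\|^2$ when $t\sim\pi_k$ and $x=c_ty+\sigma_tZ$.

*Step 1: basic inequalities.* If $\|y-f^*\|\le r$, then $g_f\le\|f-y\|^2-\|f^*-y\|^2$, because $\Pi_r$ is a contraction. Since $\hat e$ is a minimizer,

$$\mu_nG_{\hat e}\le\zeta':=16\,P_{\mu_n}(\|Y-f^*\|>r),\qquad\mathbb E\zeta'\lesssim n^{-4}.\tag{C.1}$$

Under $P_\mu$ we have $\mathbb E\langle u_f,Y-f^*\rangle=\mathbb E\langle u_f,e-f^*\rangle$. Hence, for every $f$,

$$\mu G_f\ge\tfrac12\mu v_f-2\Delta^2-Cn^{-4}.\tag{C.2}$$

*Step 2: moving the data into $V$.* For $y\in M$, put $y'=\mathrm{pr}_Vy$, $G'_f(y)=G_f(y')$ and $v'_f(y)=v_f(y')$. The $\chi^2$ divergence between the laws of $(t,x)$ under $y$ and under $y'$ is at most $e^{\eta^2/h^2}-1\le2\eta^2/h^2$. Also,

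$$|g_f(t,x,y)-g_f(t,x,y')|\le2\eta\|u_f\|.$$

Since $r/h=\ell^2$, the Cauchy–Schwarz inequality gives, pointwise on $M$,

$$|G_f-G_f'|+|v_f-v_f'|\le C\ell^2\eta\sqrt{v_f'}\le\tfrac1{16}v_f'+C\ell^4\eta^2.\tag{C.3}$$

Set $J_f=G_f'-v_f'/16$. Combining (C.1)–(C.3) yields

$$\tfrac14\mu v'_{\hat e}\le(\mu-\mu_n)J_{\hat e}+\zeta'+C(\Delta^2+\ell^4\eta^2+n^{-4}).\tag{C.4}$$

*Step 3: uniform deviations.* Let $R$ be orthogonal and fix $V$ pointwise. It fixes $y'$ and the values of $f^*$, it preserves the law of $Z$, and $f^*(t,Rx)=f^*(t,x)$. Therefore $J_{f^R}=J_f$ and $v'_{f^R}=v'_f$. By Lemma 5.2, every pair $(J_f,v_f')$ is uniformly within $O(n^{-2})$ of the pair attached to an element of $\mathcal N$.

We have $|J_f|\le4r\sqrt{v_f'}\le4r^2$. Bernstein's inequality gives, for every $z>0$,

$$\mathbb P\Big((\mu-\mu_n)J_f>\tfrac18\mu v_f'+\frac{Cr^2z}n\Big)\le e^{-z}.$$

Take a union bound over $\mathcal N$, integrate the tail and insert the result in (C.4). This gives

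$$\mathbb E\,\mu v'_{\hat e}\lessapprox\Delta^2+\eta^2+h^2H/n+n^{-2}.$$

We conclude by (C.3) and the inequality $[\hat e-e]\le\sqrt{\mu v_{\hat e}}+\Delta$. ∎

**Proof of Theorem 3.2.** Take $m=\underline T^{-d/(2\beta)}$ and $N=\max(m,n^{d/(2\alpha+d)})$. Then $m^{-\beta/d}\le h_k$ on every block and $m\lessapprox\varepsilon^{-d/\beta}$. Since $\varepsilon\ge\varepsilon_*$ and $\beta\ge\alpha+1$, we have $N\lessapprox n^{d/(2\alpha+d)}$.

Proposition 5.1 gives $\|f^*-e\|_\mu\lesssim\varepsilon$ on every block. In the sparse case, impose only its bound on $S$, so that $H\lessapprox Dm+N$. In the fully connected case, impose only its bound on $W$, so that $H\lessapprox m^2+N$. We claim that

$$\min(H,n)^{1-2/d}/n\lessapprox\varepsilon^2.\tag{C.5}$$

The term $N$ contributes $\tilde O(\varepsilon_*^2)$. For the other terms, note that

$$
\begin{aligned}
(\varepsilon^{-2d/\beta})^{1-2/d}\le n\varepsilon^2&\iff\varepsilon^2\ge n^{-\beta/(\beta+d-2)},\\
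(D\varepsilon^{-d/\beta})^{1-2/d}\le n\varepsilon^2&\iff\varepsilon^2\ge(D^{1-2/d}/n)^{2\beta/(2\beta+d-2)}.
\end{aligned}\tag{C.6}
$$

The only remaining case is $\varepsilon^2=n^{-2/d}$, where (C.5) is trivial.

Consider a block with $h^{-d}\le\min(H,n\ell^{-2d-2})$. By (2.2) and the triangle inequality,

$$\|\hat e-e\|_{\mu_n}\le\|f^*-e\|_{\mu_n}+2\|e_n-e\|_{\mu_n}.$$

Lemma 4.3 and (C.5) then give $\mathbb E\|\hat e-e\|_\mu^2\lessapprox\varepsilon^2+h^{2-d}/n\lessapprox\varepsilon^2$.

On every other block, $h\lessapprox\min(H,n)^{-1/d}$. Use Proposition 5.3 if $H\le n$, and the trivial bound $[\hat e-e]\le r$ otherwise. Either way, (C.5) gives $\mathbb E[\hat e-e]^2\lessapprox\varepsilon^2$.

Summing over the $O(\ell)$ blocks bounds $\mathcal R$. Proposition 6.1 gives the remaining claims. ∎

## Appendix D. Proof of the Lower Bound

### D.1 Proof of Proposition 3.4

Let $I$ be the set of blocks with $N^{-1/d}\le h_k\le\ell^{C_1}N^{-1/d}$. We first choose the constants $C_1$ and $C_2$ below, and then take $C_*$ large. By (3.1), for $k\in I$,

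$$h_k<1,\qquad nh_k^d\ge\ell^{2d+2},\qquad\delta=o(h_k),\qquad r_km^{1/d}=o(1).\tag{D.1}$$

**Step 1: the empirical denoiser is inaccurate.** We show that for every $\theta$, with probability $1-o(1)$,

$$\sum_{k\in I}[e_n-e]_k^2\gtrsim N^{1-2/d}/n.\tag{D.2}$$

Let $T$ be the left end of the first block of $I$. Since $\underline T\le n^{-2/d}$, we have $\lambda_T\asymp N^{-1/d}$. Choose $\asymp N$ disjoint balls $B_j\subset\mathbb R^{d+1}$ of radius $\lambda_T$, centred on $\mathbb S$. With $Z'\sim\mathcal N(0,I_{d+1})$, put

$$q_j(u)=\mathbb P(u+\lambda_TZ'\in B_j).$$

Then $q_j\gtrsim1$ on $B_j$ and $\mathbb Eq_j(U)\lesssim1/N$, so $\mathrm{Var}\,q_j(U)\asymp1/N$.

Let $U_1,\dots,U_n$ be the spherical coordinates of the sample. The sum $\Sigma_j=\sum_i(q_j(U_i)-\mathbb Eq_j(U))$ has second moment $\asymp n/N$ and fourth moment $O((n/N)^2)$. By Hölder's inequality, $\mathbb E|\Sigma_j|\gtrsim\sqrt{n/N}$. Therefore

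$$\mathbb E\,\mathrm{TV}(\mu_T,(\mu_n)_T)\ge\frac1{2n}\sum_j\mathbb E|\Sigma_j|\gtrsim\sqrt{N/n}.$$

Changing one observation changes this total variation by at most $1/n$, so its variance is at most $1/n$. By the inequalities of Chebyshev and Pinsker, $\mathrm{KL}(\mu_T\|(\mu_n)_T)\gtrsim N/n$ with probability $1-o(1)$.

By Lemma 4.1, this divergence equals

$$\sum_{k\ge\min I}w_k\|e_n-e\|_{k,\mu}^2+O(n^{-2}),$$

where the last term is the divergence at time $\overline T$. Since $w_k\le h_k^{-2}$, Lemma 4.3(1) shows that the blocks beyond $I$ contribute $\tilde O(\ell^{-C_1d}N/n)$ in expectation. For large $C_1$, Markov's inequality makes their contribution $o(N/n)$ with probability $1-o(1)$. On $I$ we have $w_k\le N^{2/d}$, and Lemma 4.3(3) gives (D.2).

By Markov's inequality, we may also assume that the variables $\zeta$ of Lemma 4.3 are at most $n^{-3}$ on all blocks of $I$.

**Step 2: large classes overfit.** Let $\nu$ be the empirical measure of the points $(U_i,0,0)$. Then $W_2(\mu_n,\nu)\le\delta$, so $\|e_n-e_\nu\|_{k,\mu_n}\lesssim\delta$.

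The sphere is infinitely smooth. Apply Proposition 5.1(a) to it in ambient dimension $d+1$, with smoothness $2\beta$ and with $\sqrt N$ in place of $m$. For $k\in I$ we obtain a network $f^*$, of width $\tilde O(\sqrt N)$ and sparsity $\tilde O(N)$, with

$$\|f^*-e_\nu\|_{k,\nu}\lesssim N^{-\beta/d}+n^{-2}\lesssim\delta .$$

Pad $f^*$ with zeros. Both $f^*$ and $e_\nu$ depend only on $t$ and the first $d+1$ coordinates of $x$. These have the same law under $P_{k,\nu}$ and $P_{k,\mu_n}$. Hence $\|f^*-e_n\|_{k,\mu_n}\lesssim\delta$.

Put $N'=\ell^{C_2}N$, and call $(W,S)$ *large* if $\min(S,W^2)>N'$. For suitable $C_2$, every large class contains $f^*$. By (2.2) and Lemma 4.3(2), every minimizer over a large class satisfies

$$[\hat e-e_n]_k^2\lesssim\delta^2.\tag{D.3}$$

**Step 3: small classes miss the manifold.** We find a $\theta$ and a constant $c_1>0$ such that, under $\mu_\theta$,

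$$[f-e]_k>c_1\delta\quad\text{for all }k\in I\text{ and all }f\text{ in a class that is not large}.\tag{D.4}$$

Such an $f$ belongs to $\mathcal F(\infty,N')$ or to $\mathcal F(\sqrt{N'},\infty)$. For sparse estimators only the first class occurs. The second is needed only under the assumption $\kappa\le m$.

Apply Lemma 5.2 with $V=\mathbb R^{d+1+\kappa}\times\{0\}$. For the first class, $H=N'\lessapprox\ell^{-C_*}m\kappa$. For the second,

$$H\lesssim N'+\kappa\sqrt{N'}\lessapprox\ell^{-C_*/2}m\kappa .$$

The hidden logarithmic factors do not depend on $C_*$. For large $C_*$, the union $\mathcal N$ of the relevant nets therefore satisfies $K|\mathcal N|<e^{m\kappa/8}$.

For $\mathbb R^\kappa$-valued functions of $(t,U,Z)$, with $t\sim\pi_k$, use the distance

$$\rho(F,F')^2=\mathbb E\min(\|F-F'\|^2,4\delta^2).$$

By the Varshamov–Gilbert bound, there are $e^{m\kappa/8}$ sign patterns at mutual Hamming distance at least $m\kappa/4$. Each bump equals $1$ on a set of probability $\asymp1/m$, and $\|g_\theta\|\le\delta$. The corresponding functions $g_\theta(U)$ are thus more than $4c_1\delta$ apart in $\rho$, for a constant $c_1>0$.

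Let $f^\circ$ be the $\mathbb R^\kappa$-component of $f(t,c_t(U,0,0)+\sigma_tZ)$. It does not depend on $\theta$. Suppose that $[f-e]_k\le c_1\delta$ under $\mu_\theta$. We compare $f^\circ$ with $g_\theta(U)$ in two steps.

- The function $g_\theta$ is $O(\delta m^{1/d})$-Lipschitz. By Lemma 4.2 and (D.1), the $\mathbb R^\kappa$-component of $e(t,X)$ is within $o(\delta)$ of $g_\theta(U)$ outside a negligible event.
- Replacing $X$ by $c_t(U,0,0)+\sigma_tZ$ changes the joint law of $(t,U,X)$ by at most $\delta/h_k=o(1)$ in total variation.

Since $2\delta\le r_k$, it follows that $\rho(f^\circ,g_\theta(U))\le(c_1+o(1))\delta$.

This distance is unchanged when $f$ is replaced by $f^R$ with $R$ fixing $V$ pointwise. Hence some $f'\in\mathcal N$ satisfies $\rho(f'^\circ,g_\theta(U))\le2c_1\delta$. Each pair $(k,f')$ can do this for at most one of the separated patterns. Some pattern is left over, and it satisfies (D.4).

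**Step 4: conclusion.** Fix this $\theta$ and a sample satisfying the conclusions of Step 1. If the estimator uses a class that is not large on some block of $I$, then $\mathcal R\ge c_1^2\delta^2$ by (D.4). Otherwise, (D.2), (D.3) and (3.1) give

$$
\mathcal R\ge\sum_{k\in I}\Big(\tfrac12[e_n-e]_k^2-[\hat e-e_n]_k^2\Big)\ge\frac{cN^{1-2/d}}n-C\ell\delta^2\ge\delta^2 .\qquad∎
$$

### D.2 Proof of Theorem 3.1

Let $C'=(d+3)C_*$, and suppose first that $\varepsilon\ge\ell^{C'}\varepsilon_*$. Put

$$m_0=\varepsilon^{-d/\beta},\qquad N_0=(n\varepsilon^2)^{d/(d-2)}.$$

The ratio $N_0/m_0$ is at least $1$ when $\varepsilon=\varepsilon_*$, and it grows as a power of $\varepsilon$ with exponent above $1$. So $N_0\ge\ell^{C'}m_0$.

Since $\varepsilon>\varepsilon_*$, the definition of $\varepsilon$ and the computation in (C.6) give $N_0\le\min(n,Dm_0)$. In particular, $D\ge\ell^{C'}$. For $\varepsilon=\min(\varepsilon_{\rm sp},\varepsilon_{\rm fc})$ they also give $N_0\le m_0^2$.

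Take $N=\ell^{-C_*}N_0$ and $m=\lceil\ell^{dC_*}m_0\rceil$. Take $\kappa=\lfloor D/2\rfloor$ for sparse estimators and $\kappa=\min(\lfloor D/2\rfloor,m)$ for plain ones. Then $m\kappa\ge N_0$, and (3.1) holds. Proposition 3.4 gives $\mathcal R\gtrsim m^{-2\beta/d}\gtrapprox\varepsilon^2$ with probability $1-o(1)$. This proves part 2, and part 1 in this case.

Now suppose that $\varepsilon<\ell^{C'}\varepsilon_*$. We use the known minimax bound [10, 21], whose proof we recall. Let $b=n^{-1/(2\alpha+d)}$, and let $\chi_j$ be $\asymp b^{-d}$ mean-zero bumps on $\mathbb S$, of width $b$ and with disjoint supports. Consider the densities proportional to $1+cb^\alpha\sum_j\tau_j\chi_j$, with $\tau_j=\pm1$. They belong to $\mathcal P$.

Flipping one sign costs $O(c^2/n)$ in Kullback–Leibler divergence. Testing against $b\sum_j(\tau_j-\tau'_j)\chi_j$ shows that $W_1$ is at least of order $b^{\alpha+1+d}$ times the Hamming distance. By Assouad's lemma, every estimator has $\sup_\mu\mathbb EW_1\gtrsim\varepsilon_*$. Proposition 6.1 then gives

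$$\varepsilon_*\lessapprox\sup_{\mu\in\mathcal P}\sqrt{\mathbb E\,\mathcal R(\hat e)}+\sqrt{\underline T}.$$

Since $\sqrt{\underline T}\le\ell^{C'-\gamma/2}\varepsilon_*$, the last term is absorbed when $\gamma$ is large. ∎

### D.3 Networks that output the score

Consider sparse estimators of the form $\Pi((x+\sigma_t^2\phi)/c_t)$. On the blocks of $I$ this expression is $O(1)$-Lipschitz in $\phi$, so the covering bound for $W=\infty$ is unchanged.

In Step 2, write $f^*=\Pi\phi^*$. By Appendix B.1, a network with $\tilde O(D)$ further weights computes $(c_t\phi^*-x)/\sigma_t^2$ with error and failure probability $n^{-C}$. We may therefore take $N'=\ell^{C_2}(N+D)$.

The parameters of Appendix D.2 satisfy $\kappa=\lfloor D/2\rfloor$ and $m\ge\ell^{C_*}$. Thus $N'\lessapprox\ell^{-C_*}m\kappa$ still holds, and the rest of the proof is unchanged. ∎

## Appendix E. Proof of Proposition 6.1

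First run the construction along the forward process $(X_t)$ started at $Y\sim\mu$. Write $e_t=e(t,X_t)$ and

$$E_k^2=\mathbb E\int\|\tilde e_t-e_t\|^2\,\pi_k(dt).$$

For $t$ in block $k$, projection onto a ball of radius $3r_k$ gives

$$\|\tilde e_t-e_t\|\le\min\big(\|\hat e(t,X_t)-e_t\|,6r_k\big)+\big(\|e_t-a_{k+1}\|-3r_k\big)_+ .$$

The last term vanishes for $k=K-1$. For other $k$ we have $r_k+r_{k+1}\le3r_k$, so it is at most

$$
\int\|\tilde e_{t'}-e_{t'}\|\,\pi_{k+1}(dt')+\big(\|e_t-Y\|-r_k\big)_++\int\big(\|e_{t'}-Y\|-r_{k+1}\big)_+\,\pi_{k+1}(dt').
$$

By Lemma 4.2, the last two terms are negligible in $L^2$. With $E_K=0$, we obtain $E_k\le6[\hat e-e]_k+E_{k+1}+n^{-2}$. Hence

$$\max_kE_k\lessapprox\sqrt{\mathcal R(\hat e)}+n^{-2}.$$

By the Markov property, $\bar e(t,X_t)=\mathbb E[\tilde e_t\mid X_t]$. Jensen's inequality gives $\|\bar e-e\|_{k,\mu}\le E_k$, which proves the first claim.

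For the second claim, let $\mathbb P$ be the law of the forward path and $\mathbb Q$ the law of the sampler's path. In reversed time, both solve the same linear equation with an added bounded adapted drift. Girsanov's theorem therefore defines $\mathbb Q$ and gives, for the paths restricted to $[T_k,\overline T]$,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac1{2\lambda_{\overline T}^2}+\sum_{j\ge k}w_jE_j^2\lessapprox\frac{\mathcal R(\hat e)+n^{-2}}{h_k^2}.$$

Let $F$ be $1$-Lipschitz, and write $F(a_0)=F(0)+\sum_k\big(F(a_k)-F(a_{k+1})\big)$. The $k$th term is bounded by $3r_k$ and depends only on the path over $[T_k,\overline T]$. By Pinsker's inequality,

$$|\mathbb E_{\mathbb P}F(a_0)-\mathbb E_{\mathbb Q}F(a_0)|\lessapprox\sqrt{\mathcal R(\hat e)}+n^{-1}.$$

Finally, Lemma 4.2 gives $\mathbb E_{\mathbb P}\|a_0-Y\|\le E_0+r_0+n^{-2}$, and $r_0=\ell^2\sqrt{\underline T}$. Taking the supremum over $F$ completes the proof. ∎
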